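\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{\LARGE\bf Identification of reaction-diffusion eigenvalues from a short experiment: a sharp threshold for the sum of the sampling times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a reaction-diffusion equation with unknown coefficients and initial condition, we ask which finite sets of non-local measurements in a short window $[0,T]$ determine its leading eigenvalues. As $T\to0$, the answer depends on the sampling times only through their sum. The eigenvalues are identifiable if and only if this sum asymptotically reaches $L^2/2$, where $L=\int_0^1p^{-1/2}$ and $p$ is the diffusivity. Above the threshold, order $1/T$ eigenvalues are determined with error $O(e^{-\gamma/T})$. Below it, any given eigenvalue can be moved by a fixed amount without changing any measurement. For equispaced times we find the best possible error for each eigenvalue, up to polynomial factors, and attain it by a modified matrix pencil method. The unmodelled modes need not be small or finite in number.
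\end{abstract}

\section{Introduction and Considered Model}
Modal controllers and observers for reaction-diffusion equations (RDEs) are built from the leading eigenvalues of the spatial operator \cite{chr}. When the operator is unknown, these must be estimated from an output. The output is analytic for $t>0$, so its restriction to any time interval, however short, determines every eigenvalue that appears in it. An experiment, however, provides finitely many samples.

Katz, Giordano and Batenkov \cite{KGB} fit $N$ exponentials to $2N$ samples with step $\Delta$. They treat the remaining modes as structured noise of intensity $\epsilon$, call the exact fit an \emph{$\epsilon$-approximation}, and bound its first-order condition numbers as $\Delta\to\infty$. The sequel \cite{KBG} also lets $N\to\infty$ with a fixed step or a fixed horizon, and analyzes Prony's method for small $\epsilon$ and one noise mode. In all these regimes the sum of the sampling times tends to infinity. The choice of sampling times is studied in \cite{DZ,AAK} for recovering the initial condition of a known equation. We ask a question that these works do not address: \emph{how short can the experiment be, and how must the samples then be placed?}

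As in \cite{KGB}, the model is
\begin{equation}\label{eq:PDE}
\begin{gathered}
z_t=(p(x)z_x)_x+q(x)z,\qquad z(0,t)=z(1,t)=0,\qquad z(\cdot,0)=f,\\
y(t)=\int_0^1c(x)z(x,t)\,dx .
\end{gathered}
\end{equation}
The output is sampled at finitely many times $t_k\in[0,T]$. Set
\begin{equation*}
S=\sum_kt_k,\qquad L=\int_0^1p(x)^{-1/2}dx .
\end{equation*}
Our results are the following.
\begin{enumerate}
\item As $T\to0$, each eigenvalue is identifiable if and only if $\liminf S\ge L^2/2$ (Corollary~\ref{cor}). No assumption is made on the spacing of the times.
\item Strictly above the threshold, the first $\gamma/T$ eigenvalues and amplitudes are determined up to $Ce^{-\gamma/T}$ (Theorem~\ref{th:above}).
\item Strictly below it, identification fails near \emph{every} system satisfying Assumption~\ref{as:sys}, even when $p$ and the filter coefficients are known (Theorem~\ref{th:below}).
\item For $2N$ equispaced samples the threshold is $2N\sqrt\Delta=L$. In this scaling we compute the optimal error of each eigenvalue and give an algorithm that attains it. For positive amplitudes the $\epsilon$-approximation attains it too, even in a range where its first-order condition numbers grow exponentially (Theorem~\ref{th:equi} and Remark~\ref{rem:first}).
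\end{enumerate}

Several of our tools are classical. Passing between waves and diffusion goes back to \cite{FR,Kan}. Blaschke products and the sum of the exponents appear in Newman's inequality \cite{New}, and estimate \eqref{eq:conc} below is an infinite-finite range inequality of the kind studied in \cite{Erd}. For equispaced samples and positive amplitudes, exponential fitting is the Lanczos method, whose convergence is described by constrained equilibrium measures \cite{Kui,Kui2}. Section~\ref{sec:equi} uses this idea and the averaging formula of \cite{BR}. What it adds is a lower bound for all estimators and an optimal algorithm for amplitudes of arbitrary sign.

\section{Preliminaries}
A \emph{system} is a quadruple $\mathcal Z=(p,q,c,f)$ of real functions with $p>0$ smooth, $q\in C^1[0,1]$ and $c,f\in L^2(0,1)$. Let $\lambda_1<\lambda_2<\cdots$ and $\psi_n$ be the Dirichlet eigenvalues and orthonormal eigenfunctions of $\mathcal Ah=-(ph')'-qh$. Then
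\begin{equation*}
y(t)=\sum_{n\ge1}y_ne^{-\lambda_nt},\qquad y_n=c_nf_n,\quad c_n=\langle c,\psi_n\rangle,\quad f_n=\langle f,\psi_n\rangle .
\end{equation*}
Quantities belonging to a second system carry a tilde. Constants $C$ may change from line to line.

The Liouville transformation $\sigma=\int_0^xp^{-1/2}$, $h\mapsto p^{1/4}h$ is unitary. It turns $\mathcal A$ into $-\partial_\sigma^2+V$ on $(0,L)$, where $V=p^{-1/4}\partial_\sigma^2p^{1/4}-q$. Let $\chi(\sigma,\lambda)$ solve $-\chi''+V\chi=\lambda\chi$ with $\chi(0)=0$ and $\chi'(0)=1$. The entire function $D(\lambda)=\chi(L,\lambda)$ vanishes exactly at the $\lambda_n$, and its zeros are simple. We recall the standard estimates, see \cite[Ch.~1--2]{PT} and \cite[Ch.~1]{FY}.

\begin{prop}\label{pr:spec}
Let $B^{-1}\le L\le B$ and $\|V\|_{C^1}\le B$. With constants depending only on $B$,
\begin{gather}
\lambda_n=(\pi n/L)^2+O(1),\qquad \lambda_{n+1}-\lambda_n\ge n/C,\qquad |D'(\lambda_n)|\ge n^{-2}/C,\label{eq:eig}\\
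|D(\omega^2)|\le Ce^{L|\Im\omega|}/(1+|\omega|),\qquad\omega\in\mathbb C,\label{eq:Dup}\\
|D(\lambda)|\ge \min_n|\lambda-\lambda_n|\,/\,(C(1+\lambda)),\qquad\lambda\ge0.\label{eq:Dlow}
\end{gather}
The reverse of \eqref{eq:Dup} holds, with another constant, outside discs of any fixed radius around the points $\pm\sqrt{\lambda_n}$.
\end{prop}

The next statement turns a perturbed exponential sum back into an RDE.

\begin{prop}\label{pr:real}
Let $q$ be smooth, let all $y_m\ne0$, and fix $k\ge1$. Suppose that real sequences $\tilde\lambda_m,\tilde y_m$ make
\begin{equation*}
\delta=\sum_mm^k|\tilde\lambda_m-\lambda_m|+\sup_m|\tilde y_m/y_m-1|
\end{equation*}
small enough. Then they are the eigenvalues and amplitudes of a system $(p,\tilde q,\tilde c,\tilde f)$ with $\tilde c_m=c_m$ for all $m$ and
\begin{equation*}
d_k(\mathcal Z,\tilde{\mathcal Z}):=\|\tilde q-q\|_{C^k}+\|\tilde c-c\|_{L^2}+\|\tilde f-f\|_{L^2}\le C\delta .
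\end{equation*}
If $\inf_mm|c_m|>0$, the condition $\tilde c_m=c_m$ can be replaced by $\tilde c=c$.
\end{prop}
\begin{proof}
Keep the norming constants $\alpha_m=\|\chi(\cdot,\lambda_m)\|^2\asymp m^{-2}$. The sequence $\tilde\lambda_m$ is increasing and $(\tilde\lambda_m-\lambda_m)\in\ell^2$. By the Gelfand--Levitan theorem \cite{FY,McL}, $(\tilde\lambda_m,\alpha_m)$ are the spectral data of $\tilde V=V+2\frac{d}{d\sigma}K(\sigma,\sigma)$, where
\begin{gather*}
K(\sigma,s)+F(\sigma,s)+\int_0^\sigma K(\sigma,u)F(u,s)\,du=0,\\
F(\sigma,s)=\sum_m\alpha_m^{-1}\big[\chi(\sigma,\tilde\lambda_m)\chi(s,\tilde\lambda_m)-\chi(\sigma,\lambda_m)\chi(s,\lambda_m)\big].
\end{gather*}
For $|\lambda-\lambda_m|\le1$ we have $\partial_\sigma^j\chi=O(m^{j-1})$ and $\partial_\lambda\partial_\sigma^j\chi=O(m^{j-2})$. Hence $\|F\|_{C^{k+1}}\le C\delta$. A Neumann series in $C^{k+1}([0,L]^2)$ gives the same bound for $K$, so $\|\tilde q-q\|_{C^k}\le C\delta$.

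It follows that $\|(\mathcal A-\lambda_m)\tilde\psi_m\|\le C\delta$. By the gap bound in \eqref{eq:eig}, $\|\tilde\psi_m-\psi_m\|\le C\delta/m$ after a choice of signs. Take $\tilde c=\sum c_m\tilde\psi_m$. In the second case take $\tilde c=c$, which gives $\tilde c_m=c_m(1+O(\delta))$. In both cases put $\tilde f=\sum(\tilde y_m/\tilde c_m)\tilde\psi_m$, whose coefficients are $f_m(1+O(\delta))$. The $L^2$ bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\section{The Identification Objective}
\subsection{Measurements and standing assumptions}
For $B\ge1$, let $\mathcal C_B$ be the class of systems with
\begin{equation*}
B^{-1}\le L\le B,\qquad\|V\|_{C^1}\le B,\qquad\sum_n|y_n|\le B,\qquad|y_n|\ge B^{-1}n^{-B}\quad(n\ge1).
\end{equation*}

\begin{assumption}\label{as:sys}
The true system belongs to some $\mathcal C_B$, and $q$ is smooth.
\end{assumption}
\begin{assumption}
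The output is known on a finite set $\mathcal T=\{t_k\}\subset[0,\infty)$, called the \emph{schedule}. We write $T=\max\mathcal T>0$ and $S=\sum_kt_k$.
\end{assumption}

\begin{remark}
The filter $c$ may be far from perfect. For example, constant $p,q$ with $c(x)=x$ and $f(x)=x-x^3$ give $y_n=\mathrm{const}\cdot n^{-4}>0$ and $\inf n|c_n|>0$. Some condition that excites many modes is needed for a threshold to exist, since two sums of $N$ exponentials that agree at $2N$ times are equal.
\end{remark}

\subsection{Identification objective and considered regime}
\begin{definition}
The \emph{ambiguity} $R_n(\mathcal T)$ is the supremum of $|\tilde\lambda_n-\lambda_n|$ over all $\tilde{\mathcal Z}\in\mathcal C_{2B}$ with $\tilde L\le L$ and $\tilde y=y$ on $\mathcal T$.
\end{definition}
Selecting any such system estimates $\lambda_n$ within $R_n$. Conversely, no estimator has worst-case error below $R_n/2$ on these systems. We determine when $R_n\to0$ along a sequence of schedules in the
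\begin{equation}\label{eq:regime}
\underline{\text{Regime:}}\quad T\to0,\ \text{with arbitrary number and placement of samples.}
\end{equation}

The analysis rests on the transmutation formula \cite{Kan}
\begin{equation}\label{eq:kannai}
e^{-\omega^2t}=\frac1{\sqrt{\pi t}}\int_0^\infty e^{-\xi^2/(4t)}\cos(\omega\xi)\,d\xi,
\end{equation}
which expresses $y$ through the wave output $\sum y_n\cos(\xi\sqrt{\lambda_n})$. Lemmas~\ref{le:cone} and~\ref{le:sweep} show that the samples see this wave output up to time $\xi=\sqrt{8S}$ and no further. The threshold is reached when $\sqrt{8S}$ equals the round-trip time $2L$.

\section{Identification Problem: Threshold Analysis}
Subtracting a constant from $q$ shifts all eigenvalues and multiplies $y$ by an exponential. Doing this to all systems at once, we assume in this section that the eigenvalues are positive.

\subsection{Above the threshold}
\begin{lemma}\label{le:cone}
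Let $0<\eta<1$, $\eta\le\tau\le1/\eta$, $T\le1$ and $\sqrt{8S}\ge(1+\eta)\tau$. Suppose that $d(t)=\sum d_me^{-\mu_mt}$ vanishes on $\mathcal T$, where $\mu_m\ge0$ and $\sum|d_m|\le1$. Then
\begin{equation*}
\Big|\sum_md_me^{-\mu_mT}\cos(\xi\sqrt{\mu_m})\Big|\le Ce^{-\gamma_0/T},\qquad0\le\xi\le\tau,
\end{equation*}
with $C,\gamma_0>0$ depending only on $\eta$.
\end{lemma}
\begin{proof}
The function $d$ is analytic and bounded by $1$ in $\Re t>0$. Dividing out its zeros gives
\begin{equation}\label{eq:blaschke}
|d(t)|\le\prod_k\Big|\frac{t-t_k}{t+t_k}\Big|=\prod_k\Big(1-\frac{4t_k\Re t}{|t+t_k|^2}\Big)^{1/2}\le\exp\Big(-\frac{2S\Re t}{|t+T|^2}\Big).
\end{equation}
Using $\int_0^1(v(1-v))^jdv=j!^2/(2j+1)!$, define for $\zeta\neq0$
\begin{equation*}
M(\zeta)=\sum_{j\ge0}\frac{j!\,\xi^{2j}}{(2j)!\,\zeta^{j+1}}=\frac1\zeta\int_0^1(1+2u)e^{u}\,dv,\qquad u=\frac{\xi^2v(1-v)}\zeta .
\end{equation*}
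The residue of $M(\zeta)e^{-\mu\zeta}$ at $0$ is $\cos(\xi\sqrt\mu)$. The sum to be estimated therefore equals $\frac1{2\pi i}\oint M(\zeta)d(T+\zeta)\,d\zeta$, taken over the boundary of $\{|\zeta|\le\rho,\ \Re\zeta\ge-T/2\}$ with $\rho=2T/\eta$.

On this contour $|\zeta|\ge T/2$ and $|\zeta+2T|\le(1+\eta)\rho$, and $|\zeta|=\rho$ wherever $\Re\zeta>0$. Hence
\begin{equation*}
|M(\zeta)|\le\frac C{T^2}\exp\Big(\frac{\tau^2\max(\Re\zeta,0)}{4\rho^2}\Big),\qquad
|d(T+\zeta)|\overset{\eqref{eq:blaschke}}\le\exp\Big(-\frac{\tau^2(T+\Re\zeta)}{4\rho^2}\Big).
\end{equation*}
The product is at most $CT^{-2}\exp(-\tau^2\eta^2/(32T))$, which proves the claim.
\end{proof}

\begin{theorem}\label{th:above}
For $B\ge1$ and $\eta>0$ there are $C,\gamma>0$ with the following property. If $\mathcal Z,\tilde{\mathcal Z}\in\mathcal C_B$ have the same measurements on $\mathcal T$ and $\sqrt{8S}\ge(1+\eta)(L+\tilde L)$, then
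\begin{equation}\label{eq:above}
|\tilde\lambda_n-\lambda_n|+|\tilde y_n-y_n|\le Ce^{-\gamma/T},\qquad1\le n\le\gamma/T .
\end{equation}
If the condition on $S$ is weakened to $\liminf(\sqrt{8S}-L-\tilde L)\ge0$ along a sequence with $T\to0$, the left side of \eqref{eq:above} still tends to zero for each fixed $n$.
\end{theorem}
\begin{proof}
Put $\tau=L+\tilde L$ and
\begin{equation*}
\mathcal D(P)=\sum_m\big[y_me^{-\lambda_mT}P(\lambda_m)-\tilde y_me^{-\tilde\lambda_mT}P(\tilde\lambda_m)\big],\qquad E=\int_0^\tau\big|\mathcal D\big(\cos(\xi\sqrt{\,\cdot\,})\big)\big|\,d\xi .
\end{equation*}
Lemma~\ref{le:cone}, with $\eta$ decreased if necessary, gives $E\le Ce^{-\gamma_0/T}$. Consider the entire functions
\begin{equation*}
P_1(\lambda)=\frac{D(\lambda)\tilde D(\lambda)}{\lambda-\lambda_n},\qquad P_2(\lambda)=\frac{P_1(\lambda)}{\lambda-\tilde\lambda_n}.
\end{equation*}
By \eqref{eq:Dup} and the maximum principle near $\lambda_n$ and $\tilde\lambda_n$, we have $|P_j(\omega^2)|\le Ce^{\tau|\Im\omega|}(1+|\omega|)^{-2}$ uniformly in $n$. By the Paley--Wiener theorem, $P_j(\omega^2)=\int_0^\tau a_j(\xi)\cos(\xi\omega)\,d\xi$ with $|a_j|\le C$. Thus $|\mathcal D(P_j)|\le CE$.

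Only one term of $\mathcal D(P_1)$ survives when $\tilde D(\lambda_n)\ne0$, namely $y_ne^{-\lambda_nT}D'(\lambda_n)\tilde D(\lambda_n)$. By \eqref{eq:eig} and \eqref{eq:Dlow},
\begin{equation}\label{eq:dist}
\min_j|\lambda_n-\tilde\lambda_j|\le Cn^{B+4}e^{\lambda_nT}E ,
\end{equation}
and this is trivial when $\tilde D(\lambda_n)=0$. The same holds with the two systems exchanged. So every eigenvalue of either system below $\Lambda=\gamma_0/(2T^2)$ lies within $\delta=Ce^{-\gamma_0/(3T)}$ of the other spectrum.

Let $T$ be so small that $2\delta$ is less than all spectral gaps. We show by induction that $|\lambda_n-\tilde\lambda_n|\le\delta$ as long as $\min(\lambda_n,\tilde\lambda_n)\le\Lambda$. Suppose that $\lambda_n\le\tilde\lambda_n$, and choose $j$ with $|\lambda_n-\tilde\lambda_j|\le\delta$. If $j<n$, then $|\lambda_n-\lambda_j|\le2\delta$, which is impossible. Hence $\lambda_n\le\tilde\lambda_n\le\tilde\lambda_j\le\lambda_n+\delta$.

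For these $n$, only the terms with $m=n$ survive in $\mathcal D(P_2)$. Also $|P_2(\lambda_n)|\ge n^{-4}/C$ by \eqref{eq:eig} and \eqref{eq:Dlow}, and $|P_2'|\le C$ near $\lambda_n$. Therefore $|\tilde y_n-y_n|\le Cn^4(e^{\lambda_nT}E+\delta)$. A small enough $\gamma$ now gives \eqref{eq:above}. Note that $n\le\gamma/T$ forces $T\le\gamma$.

For the last assertion, apply Lemma~\ref{le:cone} on $[0,(1-\eta)\tau]$ for arbitrarily small $\eta$, and bound the integrand of $E$ by $2B$ on the rest of $[0,\tau]$. This gives $E\to0$, and the argument above applies with a fixed $\Lambda$.
\end{proof}

\begin{remark}
The estimate for the index $n$ uses the lower bound on the amplitudes only for indices $m\le n$. So it also covers the finite tails of \cite{KGB}. When $c_n$ is known, it determines the initial condition mode $f_n=y_n/c_n$.
\end{remark}

\subsection{Below the threshold}
We need two lemmas. The first replaces the late part of a wave output by a small early part with the same measurements. Write $\mathcal E^r$ for the real even $C^r$ functions on $[-\tau,\tau]$. For continuous $w$ on $[0,\infty)$, put $\|w\|_*=\sup|w(\xi)|/(1+\xi)$.

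\begin{lemma}\label{le:sweep}
Fix $r\in\mathbb N$, $S_0>0$ and $\tau>\sqrt{8S_0}$. For every schedule with $S\le S_0$ and $T$ small enough, there is a linear map $\mathcal W:\{\|w\|_*<\infty\}\to\mathcal E^r$ with $(\mathcal Ww)(0)=0$ and
\begin{equation*}
\int_0^\tau(\mathcal Ww)(\xi)e^{-\xi^2/(4t)}d\xi=\int_\tau^\infty w(\xi)e^{-\xi^2/(4t)}d\xi,\qquad t\in\mathcal T\setminus\{0\}.
\end{equation*}
Moreover, $\|\mathcal W\|\to0$ as $T\to0$, uniformly over these schedules.
\end{lemma}
\begin{proof}
Let $s_1=\tau^2/4$ and $\eta=(s_1-2S_0)/4$. Let $\mathcal U$ be the real span of the functions $e^{-s/t_k}$ with $t_k>0$. Translation and differentiation map $\mathcal U$ onto itself.

The Laplace transform $\hat U$ of $U\in\mathcal U$ is a strictly proper rational function with denominator $\prod(1+t_k\zeta)$. Put $\Pi(\zeta)=\prod\frac{1-t_k\zeta}{1+t_k\zeta}$. Then $\hat U/\Pi$ lies in the Hardy space $H^2$ of the left half-plane, and its modulus on the imaginary axis is $|\hat U|$. So for $\Re\zeta<0$,
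\begin{equation*}
|\hat U(\zeta)|\le\frac{|\Pi(\zeta)|\,\|U\|_{L^2(0,\infty)}}{\sqrt{2|\Re\zeta|}},\qquad\log|\Pi(\zeta)|\le\sum_k\frac{2t_k|\Re\zeta|}{|1+t_k\zeta|^2}.
\end{equation*}
Fix $\alpha\in(0,1)$ with $2S_0(1+\alpha^2)/(1-\alpha)^2\le2S_0+\eta$. Let $\Gamma$ be the contour $\Re\zeta=-\alpha/T-\alpha|\Im\zeta|$. All poles of $\hat U$ lie to its left. On $\Gamma$ we have $|1+t_k\zeta|^2\ge(1-\alpha)^2/(1+\alpha^2)$, hence $|\Pi(\zeta)|\le e^{(2S_0+\eta)|\Re\zeta|}$. The formula $U^{(j)}(s)=\frac1{2\pi i}\int_\Gamma\zeta^j\hat U(\zeta)e^{s\zeta}d\zeta$ gives
\begin{equation*}
|U^{(j)}(s)|\le C\|U\|_{L^2(0,\infty)}\int_{\alpha/T}^\infty u^{j-1/2}e^{-u(s-2S_0-\eta)}du,\qquad s\ge2S_0+2\eta .
\end{equation*}
Applying this to $U(\cdot+\eta)$, we obtain a number $\delta_T$, tending to zero with $T$, such that
\begin{equation}\label{eq:conc}
|U^{(j)}(s)|\le\delta_Te^{-s}\|U\|_{L^2(\eta,\infty)},\qquad s\ge s_1-\eta,\quad0\le j\le r+1 .
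\end{equation}

On $I=(\eta,s_1)$ write $U=Q+U^\perp$, where $Q$ is the orthogonal projection onto the polynomials of degree at most $r$. Equivalence of norms on these polynomials and \eqref{eq:conc} give
\begin{equation*}
\|Q\|_{L^2(I)}\le C\|Q\|_{L^2(s_1-\eta,s_1)}\le C\|U^\perp\|_{L^2(I)}+C\delta_T\|U\|_{L^2(\eta,\infty)} .
\end{equation*}
Using \eqref{eq:conc} again on $(s_1,\infty)$, we conclude that $\|U\|_{L^2(\eta,\infty)}\le C\|U^\perp\|_{L^2(I)}$ for small $T$. Therefore
\begin{equation*}
U^\perp\mapsto\int_\tau^\infty w(\xi)\,U^{(r+1)}(\xi^2/4)\,d\xi
\end{equation*}
is a well-defined functional of norm at most $C\delta_T\|w\|_*$ on $\{U^\perp:U\in\mathcal U\}\subset L^2(I)$.

Its Riesz representative $g$ depends linearly on $w$ and is orthogonal to the polynomials of degree at most $r$. Thus $g=(-1)^{r+1}a^{(r+1)}$ with $a\in H_0^{r+1}(I)$, and the functional equals $\int_IaU^{(r+1)}ds$. Extend $a$ by zero and set $(\mathcal Ww)(\xi)=\frac12|\xi|\,a(\xi^2/4)$. Since $U^{(r+1)}$ ranges over all of $\mathcal U$, this map has the required properties.
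\end{proof}

The second lemma says that before time $2L$, any smooth change of the wave output can be produced to first order without using the $n$th mode. Put $\omega_m=\sqrt{\lambda_m}$. For $K\in\mathbb N$, let $\mathcal X$ be the space of real sequences $X=(a_m,b_m)_{m\ge1}$ with $\|X\|=\sum m^K(|a_m|+|b_m|)<\infty$, and set
\begin{equation*}
(\mathcal LX)(\xi)=\sum_m\big[a_m\cos(\omega_m\xi)-b_m\xi\sin(\omega_m\xi)\big].
\end{equation*}

\begin{lemma}\label{le:herm}
Fix $n$ and $0<\tau<2L$, and let $r=K+8$. There is a bounded linear map $\mathcal R:\mathcal E^r\to\mathcal X$ such that $\mathcal L\mathcal RF=F$ on $[-\tau,\tau]$ and $\mathcal RF$ has $a_n=b_n=0$.
\end{lemma}
\begin{proof}
We use Hermite interpolation at $\Omega=\{\pm\omega_m:m\ne n\}$, the set of zeros of $Z(\zeta)=D(\zeta^2)/(\zeta^2-\lambda_n)$. These zeros are simple. By Proposition~\ref{pr:spec}, $Z$ is bounded on horizontal strips, and $|Z(\zeta)|^{-2}\le C(1+|\zeta|)^6e^{-2L|\Im\zeta|}$ outside small disjoint discs of fixed radius around the points $\pm\omega_m$.

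Let $\Theta$ be the Fourier transform of a smooth function of integral one supported in $[\tau-2L,2L-\tau]$. For $\nu\in\mathbb R$ put
\begin{equation*}
G_\nu(\zeta)=\Theta(\zeta-\nu)\,\frac{Z(\zeta)^2-Z(\nu)^2}{(\zeta-\nu)Z(\zeta)^2}.
\end{equation*}
Let $|\xi|\le\tau$, and integrate $e^{i\xi\zeta}G_\nu(\zeta)/(2\pi i)$ over $|\zeta|=\pi(j+\frac12)/L$ with $j\to\infty$. The term with $Z(\zeta)^2$ in the numerator contributes $e^{i\xi\nu}$. The other term tends to zero, because $e^{-(2L-\tau)|\Im\zeta|}\Theta(\zeta)$ decays faster than any power of $|\zeta|$. The poles of $G_\nu$ lie in $\Omega$ and have order at most two, so
\begin{equation}\label{eq:herm}
e^{i\xi\nu}=\sum_{\omega\in\Omega}\big(A^0_\omega(\nu)+i\xi A^1_\omega(\nu)\big)e^{i\xi\omega},
\end{equation}
where $A^0_\omega,A^1_\omega$ are Laurent coefficients of $G_\nu$ at $\omega$. Cauchy's estimate on the small discs bounds both by $C|\omega|^6(1+|\nu-\omega|)^{-r}$.

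Extend $F$, by a bounded linear operator, to a $C^r$ function with fixed compact support. Its Fourier transform is bounded by $C\|F\|(1+|\nu|)^{-r}$. Inserting \eqref{eq:herm} into the inversion formula expands $F$ in the functions $e^{i\xi\omega}$ and $i\xi e^{i\xi\omega}$, with coefficients $O(|\omega|^{6-r}\|F\|)$. The even real part of this expansion defines $\mathcal RF$. It lies in $\mathcal X$ because $K+6-r=-2$.
\end{proof}

\begin{theorem}\label{th:below}
Let $\mathcal Z$ satisfy Assumption~\ref{as:sys}, and fix $n,k\ge1$ and $0<S_0<L^2/2$. There are $C,\theta_0,T_0>0$ such that, for every schedule with $S\le S_0$ and $T\le T_0$ and every $|\theta|\le\theta_0$, some system $\tilde{\mathcal Z}=(p,\tilde q,\tilde c,\tilde f)\in\mathcal C_{2B}$ satisfies
\begin{equation*}
\tilde y=y\ \text{ on }\mathcal T,\qquad\tilde\lambda_n=\lambda_n+\theta,\qquad d_k(\mathcal Z,\tilde{\mathcal Z})\le C|\theta| .
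\end{equation*}
One can require $\tilde c_m=c_m$ for all $m$. If $\inf m|c_m|>0$, one can instead require $\tilde c=c$.
\end{theorem}
\begin{proof}
Choose $\tau\in(\sqrt{8S_0},2L)$, an integer $K\ge B+k+8$, and $r=K+8$. For small $X\in\mathcal X$ define
\begin{equation*}
\tilde y_m=y_m+a_m,\qquad\tilde\omega_m=\omega_m+\frac{b_m}{y_m},\qquad w_X(\xi)=\sum_m\big[\tilde y_m\cos(\tilde\omega_m\xi)-y_m\cos(\omega_m\xi)\big].
\end{equation*}
Note that $(|a_m|+|b_m|)/|y_m|\le Bm^{B-K}\|X\|$. The map $X\mapsto w_X$ is Lipschitz for $\|\cdot\|_*$, and $w_0=0$.

Let $\mathcal N(X)=w_X-\mathcal LX$ on $[-\tau,\tau]$. The derivatives of its $m$th term with respect to $a_m$ and $b_m$ are
\begin{equation*}
\cos(\tilde\omega_m\xi)-\cos(\omega_m\xi)\qquad\text{and}\qquad\xi\sin(\omega_m\xi)-(1+a_m/y_m)\,\xi\sin(\tilde\omega_m\xi).
\end{equation*}
Their $C^r$ norms are at most $Cm^{r+B-K}\|X\|\le Cm^K\|X\|$. Hence $\mathcal N$ maps a small ball $\|X\|\le\rho$ into $\mathcal E^r$ with Lipschitz constant $C\rho$, and $\mathcal N(0)=0$.

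Let $X_1$ have $b_n=y_n$ and all other entries zero. Put $X_0=X_1-\mathcal R\mathcal LX_1$, so that $\mathcal LX_0=0$ on $[-\tau,\tau]$. With $\vartheta=\sqrt{\lambda_n+\theta}-\omega_n$, consider the map
\begin{equation*}
F\mapsto-\mathcal N(X)-\mathcal Ww_X,\qquad X=\vartheta X_0+\mathcal RF,
\end{equation*}
on the ball $\|F\|_{\mathcal E^r}\le|\vartheta|$. Its Lipschitz constant is at most $C(|\vartheta|+\|\mathcal W\|)$, and its value at zero has norm at most $C(|\vartheta|+\|\mathcal W\|)|\vartheta|$. For small $\theta_0$ and $T_0$ it is a contraction of the ball.

At the fixed point, $w_X=F+\mathcal N(X)=-\mathcal Ww_X$ on $[0,\tau]$. By Lemma~\ref{le:sweep}, $w_X(0)=0$ and $\int_0^\infty w_Xe^{-\xi^2/(4t)}d\xi=0$ for $t\in\mathcal T\setminus\{0\}$. By \eqref{eq:kannai}, $\sum\tilde y_me^{-\tilde\omega_m^2t}=y(t)$ on $\mathcal T$.

Finally, $\tilde\omega_n=\omega_n+\vartheta$ and $\|X\|\le C|\theta|$. With $\tilde\lambda_m=\tilde\omega_m^2$, the number $\delta$ in Proposition~\ref{pr:real} is at most $C|\theta|$, since $K\ge B+k+1$. That proposition supplies $\tilde{\mathcal Z}$, which lies in $\mathcal C_{2B}$ for small $\theta_0$.
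\end{proof}

We can now state the main result.
\begin{corollary}\label{cor}
Let Assumption~\ref{as:sys} hold and fix $n$. Along any sequence of schedules in the regime \eqref{eq:regime},
\begin{equation*}
R_n(\mathcal T)\to0\quad\Longleftrightarrow\quad\liminf\ \sum_kt_k\ \ge\ \frac12\Big(\int_0^1\frac{dx}{\sqrt{p(x)}}\Big)^2 .
\end{equation*}
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:above} in the class $\mathcal C_{2B}$, since $L+\tilde L\le2L$. If the inequality fails, Theorem~\ref{th:below} gives $R_n\ge\theta_0$ along a subsequence.
\end{proof}

\begin{remark}
The least number of samples that suffices in a window of length $T$ is therefore $(1+o(1))L^2/(2T)$. It is achieved by placing them near the end of the window. Equispaced sampling from $t=0$ needs twice as many. Asymptotically, $\lambda_1$ alone requires as many samples as any fixed number of eigenvalues.
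\end{remark}

\section{Exponential Fitting with Equispaced Measurements}\label{sec:equi}
Let $t_k=k\Delta$ for $0\le k<2N$, and set
\begin{equation*}
\phi_n=e^{-\lambda_n\Delta},\qquad\kappa=2N\sqrt\Delta/L .
\end{equation*}
Then $2S/L^2=\kappa^2(1-\frac1{2N})$, so the threshold is $\kappa=1$. Throughout this section Assumption~\ref{as:sys} holds, $\kappa$ stays in a compact subset of $(0,\infty)$, and $N$ is large. In particular $T\asymp1/N$. Constants depend only on the system and on this compact set.

\subsection{The error exponent}
Define
\begin{equation*}
\Psi(v)=\frac2\pi\int_0^v\frac{dw}{\sqrt{1-e^{w^2-v^2}}},\qquad v>0 .
\end{equation*}
The substitution $w=vs$ shows that $\Psi$ increases strictly from $1$ to $\infty$. Let $\beta(t)=\Psi^{-1}(t)$ for $t>1$, let $\beta(t)=0$ for $t\le1$, and put $\varrho(t)=e^{-\beta(t)^2}$. Set
\begin{equation}\label{eq:rate}
\mathcal I(x)=\frac4\kappa\int_0^\kappa\operatorname{arccosh}\sqrt{\max\{1,x/\varrho(t)\}}\;dt,\qquad E_n=e^{-N\mathcal I(\phi_n)},\qquad\varrho=\varrho(\kappa).
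\end{equation}
The sequence $E_n$ is nondecreasing, and $E_n<1$ exactly when $\phi_n>\varrho$. By \eqref{eq:eig}, the number of such indices is
\begin{equation*}
N_0=\frac{2\beta(\kappa)}{\pi\kappa}N+O(1).
\end{equation*}

\begin{lemma}\label{le:nodes}
Let $n\le N$ and $N'\in\{N,N+1\}$. There is a set $J\subset\{m:\phi_m\ge N^{-3}\}$ of size $N'$, containing $n$ and $1,\dots,N_0$, with the following property. For $m\in J$, the polynomial $Q(x)=\prod_{j\in J}(x-\phi_j)$ and the Lagrange polynomials $\ell_m$ of its zeros satisfy
\begin{equation*}
\max_{[0,\varrho]}\ell_m^2\le N^CE_m,\qquad Q'(\phi_n)^2/Q'(\phi_m)^2\le N^C/E_n .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mu_t$ be the arcsine probability measure on $[0,\varrho(t)]$, that is, the law of $\varrho(t)\cos^2\theta$ with $\theta$ uniform on $(0,\pi/2)$. Let $x=e^{-u^2}$ with $u>0$. If $\rho=x/\cos^2\theta<1$, the set $\{t>0:\varrho(t)\ge\rho\}$ has length $\Psi(\sqrt{-\log\rho})$. Changing variables from $\theta$ to $\rho$, and writing $\sigma=e^{-w^2}$, we get
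\begin{equation}\label{eq:abel}
\int_0^\infty\mu_t([x,1])\,dt=\frac2{\pi^2}\int_0^u\!\!\int_x^{\sigma}\frac{\sqrt{x\sigma}\;d\rho\,dw}{\rho\sqrt{(\rho-x)(\sigma-\rho)}}=\frac{2u}\pi .
\end{equation}

The measure $\mu=\frac N\kappa\int_0^\kappa\mu_t\,dt$ has mass $N$. Put $u_m=\pi\kappa m/(2N)$ and $g_m=\mu([e^{-u_m^2},1])$. By \eqref{eq:abel}, $0\le g_m-g_{m-1}\le1$, and $g_m=m$ when $u_m\le\beta(\kappa)$. Start with the set $J=\{m:\lfloor g_m\rfloor>\lfloor g_{m-1}\rfloor\}$. By \eqref{eq:eig}, the number of indices with $\phi_m\ge e^{-u^2}$ is $2Nu/(\pi\kappa)+O(1)$. Hence
\begin{equation}\label{eq:count}
\#\{m\in J:\phi_m\ge x\}=\mu([x,\infty))+O(1)\qquad\text{uniformly in }x\ge0 .
\end{equation}
We have $\mu([0,N^{-3}])=O(1)$ and $\mu([0,\varrho])\ge N/C$, and order $N\sqrt{\log N}$ indices satisfy $\phi_m\ge N^{-3}$. So adding and deleting $O(1)$ indices gives $J$ the required size and members, while \eqref{eq:count} persists. The nodes indexed by $J$ are at least $N^{-6}$ apart.

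The formula for the potential of the arcsine measure gives $\int\log|x-s|\,d\mu(s)=A+\frac N2\mathcal I(x)$ for $x\ge0$, with $A$ independent of $x$. For $x\in[0,2]$, replace the kernel by $\log\max(|x-s|,N^{-6})$. This changes the integral by $O(1)$, because intervals of length $h$ have $\mu$-mass at most $CN\sqrt h$. The new kernel has supremum norm and total variation $O(\log N)$ on $[0,2]$. Integration by parts with \eqref{eq:count} yields
\begin{equation*}
\log\Big|\frac{Q(x)}{x-\phi_m}\Big|\le A+\frac N2\mathcal I(x)+O(\log N),\qquad\log|Q'(\phi_m)|=A+\frac N2\mathcal I(\phi_m)+O(\log N).
\end{equation*}
Both claims follow, since $\mathcal I\ge0$ and $\mathcal I=0$ on $[0,\varrho]$.
\end{proof}

\subsection{A damped matrix pencil}
For $0\le j,k<N$ form the matrices
\begin{equation*}
H_0=[y(t_{j+k})],\qquad H_1=[y(t_{j+k+1})],\qquad G=[\varrho^{j+k}/(j+k+1)].
\end{equation*}
The nodes of the $\epsilon$-approximation of \cite{KGB} are the roots of $\det(H_1-\zeta H_0)$. To separate true nodes from spurious ones we add an imaginary term, in the spirit of the dissipative barriers used against spectral pollution \cite{Mar}. Given $\delta>0$, list the roots of
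\begin{equation}\label{eq:pencil}
\det(H_1+iG-\zeta H_0)=0,\qquad|\zeta|\le3,\quad|\Im\zeta|\le\delta,
\end{equation}
as $\zeta_1,\zeta_2,\dots$ by decreasing real part. Set $\hat\lambda_n=-\Delta^{-1}\log\Re\zeta_n$.

\begin{theorem}\label{th:equi}
There is a constant $C$ such that the following hold for large $N$.
\begin{enumerate}
\item[(a)] If $N^CE_n\le\delta\le N^{-C}$, then $\zeta_n$ exists and $|\hat\lambda_n-\lambda_n|\le N^CE_n$. This remains true if each sample carries an arbitrary real error of size at most $(\varrho/7)^{2N}$.
\item[(b)] For each $n\le N$, some $\tilde{\mathcal Z}\in\mathcal C_{2B}$ with the same $p$, the same filter coefficients and the same measurements has $d_1(\mathcal Z,\tilde{\mathcal Z})\le1/N$ and $\tilde\lambda_n-\lambda_n\ge N^{-C}E_n$.
\item[(c)] If all $y_m>0$, the $\epsilon$-approximation exists, and its exponents $\lambda_1^*<\dots<\lambda_N^*$ satisfy
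\begin{equation*}
N^{-C}E_n\le\lambda_n^*-\lambda_n\le N^CE_n,\qquad n\le N_0 .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal Y$ be the linear functional on polynomials of degree less than $2N$ that sends $x^k$ to the $k$th sample. Then
\begin{equation*}
\mathcal Y(P)=\sum_{m\le N_0}y_mP(\phi_m)+\mathcal Y_0(P),\qquad|\mathcal Y_0(P)|\le C\max_{[0,\varrho]}|P|,
\end{equation*}
and $\mathcal Y_0$ is real on real polynomials. The sample errors in (a) can be included in $\mathcal Y_0$, since the Bernstein--Walsh inequality on $|x|=1$ bounds each coefficient of $P$ by $(6/\varrho)^{2N}\max_{[0,\varrho]}|P|$.

(a) Take $J$ of size $N$, and write $(P,R)=\varrho^{-1}\int_0^\varrho PR$. To a root $\zeta$ of \eqref{eq:pencil} corresponds a polynomial $P$ of degree less than $N$ with $(P,\bar P)=1$ and
\begin{equation*}
\mathcal Y\big((x-\zeta)PR\big)+i(P,R)=0\qquad\text{whenever }\deg R<N .
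\end{equation*}
By Nikolskii's inequality, $|P|\le N$ on $[0,\varrho]$. The choice $R=\ell_m$ with $m\le N_0$ gives
\begin{equation*}
|y_m(\phi_m-\zeta)P(\phi_m)|^2\le N^CE_m .
\end{equation*}
The choice $R=\bar P$ gives $\Im\zeta\cdot\mathcal Y(P\bar P)=1$. Since $|\mathcal Y_0(P\bar P)|\le CN^2$ and we may assume $\delta\le N^{-3}$, some $m\le N_0$ has $|y_m||P(\phi_m)|^2\ge1/(2N|\Im\zeta|)$. For this $m$ we get $|\phi_m-\zeta|^2\le N^{C_1}E_m|\Im\zeta|$. As $|\Im\zeta|\le\min(|\phi_m-\zeta|,\delta)$,
\begin{equation}\label{eq:loc}
|\phi_m-\zeta|\le\min\big\{N^{C_1}E_m,\ (N^{C_1}\delta)^{1/2}\big\}.
\end{equation}
Among the amplitudes with $m\le N_0$, only lower bounds on $|y_m|$ were used. Take $C\ge C_1+14$. Then the second bound in \eqref{eq:loc} is at most $N^{-7}$, which is much smaller than the node spacing.

We next show that the disc $|\zeta-\phi_n|\le\delta$ contains exactly one root. Note that $n\le N_0$, because $E_n<1$. Replace $y_n$ by $y_n/s$ with $0<s\le1$. In the basis $\{(x-\phi_n)^j\}$, the determinant multiplied by $s$ is
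\begin{equation*}
F_s(\zeta)=s\det M(\zeta)+y_n(\phi_n-\zeta)\det M_0(\zeta).
\end{equation*}
Here $M$ is the pencil without the $n$th mode, and $M_0$ is its restriction to the polynomials vanishing at $\phi_n$. Estimate \eqref{eq:loc} holds for every $s\in(0,1]$, and $N^{C_1}E_n<\delta$. So $F_s$ has no zero on the boundary of the disc. The proof of \eqref{eq:loc} also applies to $M_0$, and there it yields an index $m\ne n$. So $\det M_0$ has no zero in the closed disc. Thus $F_0$ has exactly one zero in the disc, and by the argument principle so does $F_1$.

The same holds for all smaller indices. By \eqref{eq:loc}, every other root of \eqref{eq:pencil} has a smaller real part. Hence $|\zeta_n-\phi_n|\le N^{C_1}E_n$, which proves (a).

(b) We use a signed version of the canonical representations of a truncated moment problem \cite{KN}. Take $J$ of size $N+1$ and a large constant $C_2$. Put
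\begin{equation*}
s=-N^{-C_2}E_ny_n,\qquad e_m=\frac{s\,Q'(\phi_n)^2}{y_mQ'(\phi_m)^2},\qquad\tilde Q(x)=Q(x)\Big(1-\sum_{m\in J}\frac{e_m}{x-\phi_m}\Big).
\end{equation*}
By Lemma~\ref{le:nodes}, $|e_m|\le N^{C_3-C_2}$ with $C_3$ independent of $C_2$. Since the nodes are $N^{-6}$ apart, the intermediate value theorem shows that $\tilde Q$ has real zeros $\tilde\phi_m=\phi_m+e_m(1+O(1/N))$, $m\in J$.

The function $\Phi=-sQ'(\phi_n)^2/(Q\tilde Q)$ has residue $y_m$ at $\phi_m$. Call its residue at $\tilde\phi_m$ $-\tilde y_m$. Then
\begin{equation*}
\frac{\tilde y_m}{y_m}=\prod_{j\in J\setminus\{m\}}\frac{(\phi_m-\phi_j)(\phi_m-\tilde\phi_j)}{(\tilde\phi_m-\phi_j)(\tilde\phi_m-\tilde\phi_j)}=1+O(N^{7+C_3-C_2}).
\end{equation*}
For $k\le2N$ the residues of $x^k\Phi$ sum to zero, so $\sum_Jy_m\phi_m^k=\sum_J\tilde y_m\tilde\phi_m^k$. Put $\tilde\lambda_m=-\Delta^{-1}\log\tilde\phi_m$ for $m\in J$, and leave the other modes unchanged. For large $C_2$, Proposition~\ref{pr:real} gives a system with $d_1\le1/N$. Since $e_n=-N^{-C_2}E_n$, part (b) follows.

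(c) The exact fit is the $N$-point Gauss rule of the positive measure $\sum y_m\delta_{\phi_m}$. Its $n$th largest node is
\begin{equation*}
\phi_n^*=\max_{\mathcal V}\ \min_{0\ne P\in\mathcal V}\ \mathcal Y(xP^2)/\mathcal Y(P^2),
\end{equation*}
where $\mathcal V$ ranges over the $n$-dimensional spaces of real polynomials of degree less than $N$. Every such space contains a nonzero polynomial vanishing at $\phi_1,\dots,\phi_{n-1}$, so $\phi_n^*\le\phi_n$. The system in (b) has positive amplitudes and the same Gauss rule. Hence $\phi_n^*\le\tilde\phi_n$, which is the lower bound.

For the upper bound take $|J|=N$ and $\mathcal V=\operatorname{span}(\ell_1,\dots,\ell_n)$. For $P\in\mathcal V$ let $A=\sum_{m\le n}y_mP(\phi_m)^2$. Then $\mathcal Y(xP^2)\ge\phi_nA$, and Lemma~\ref{le:nodes} gives $\mathcal Y(P^2)\le(1+N^CE_n)A$. Thus $\lambda_n^*-\lambda_n\le\Delta^{-1}N^CE_n$.
\end{proof}

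\begin{remark}
For fixed $\kappa>1$, asymptotically a fraction $2\beta(\kappa)/(\pi\kappa)$ of the first $N$ eigenvalues is determined with exponential accuracy, and no estimator does better. So the orders $e^{-\gamma/T}$ and $\gamma/T$ in Theorem~\ref{th:above} cannot be improved in general. From $\Psi(v)=1+v^2/8+O(v^4)$, the exponent for a fixed eigenvalue satisfies
\begin{equation*}
\mathcal I(1)\sim\tfrac{16\sqrt2}{3}(\kappa-1)^{3/2}\qquad\text{as }\kappa\downarrow1 .
\end{equation*}
\end{remark}

\begin{remark}
The matrix $G$ depends on $L$ through $\varrho$. If only an upper bound $\bar L$ is known, use $\varrho(\bar\kappa)$ with $\bar\kappa=2N\sqrt\Delta/\bar L$. The proof of (a) needs only $|J|\le N$, so it applies with the integrals defining $\mathcal I$ and $\mu$ stopped at $\bar\kappa$. The error of each fixed eigenvalue is still exponentially small when $\bar\kappa>1$.
\end{remark}

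\begin{remark}\label{rem:first}
First-order analysis does not locate the threshold. Let all $y_m>0$, and fix $n$ and $\kappa$. With the full tail, the condition number of \cite{KGB,KBG} is
\begin{equation*}
\mathcal K_\lambda(n)=\frac1{\Delta y_n\phi_n}\sum_{m>N}y_m(\phi_n-\phi_m)\prod_{j\le N,\,j\ne n}\Big(\frac{\phi_m-\phi_j}{\phi_n-\phi_j}\Big)^2 .
\end{equation*}
All terms are positive. By \eqref{eq:eig}, the term $m=N^2$ equals $e^{-2N(h(a)+o(1))}$, where $a=(\pi\kappa/2)^2$ and
\begin{equation*}
h(a)=\int_0^1\log(e^{as^2}-1)\,ds\le\log a-2+\frac a6+\frac{a^2}{120}.
\end{equation*}
The bound uses $\log\frac{e^x-1}x\le\frac x2+\frac{x^2}{24}$, and it is negative for $\kappa\le1.2$. Thus for $1<\kappa\le1.2$ the first-order condition number grows exponentially in $N$, while by Theorem~\ref{th:equi}(c) the actual error of the same fit decays exponentially.
\end{remark}

\end{document}
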